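# Spontaneous Symmetry Breaking and Undecidability in Minority Games with Designed Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymmetric phase of the Minority Game is attributed to a bias built into the agents' strategies. We ask whether the symmetry can break without such a bias. For sign payoffs, randomly drawn histories and suitably designed strategies, we prove that it can. We solve an unbiased game of 75 agents exactly, and show that $O(\sqrt N)$ copies of them magnetize a random population of $N$ agents at any fixed ratio of histories to agents. Unbiased games with initial scores 0 or 1 can follow any odd integer vector field that is constant on finitely many rational polyhedral cones, and no algorithm decides whether such a game is almost surely symmetric. With real histories, and bias allowed, freezing is undecidable already for three agents.

---

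Populations of adaptive agents competing for a scarce resource can have phases, much as magnets do. The standard example is the Minority Game (MG) [1]. An odd number $N$ of agents repeatedly choose between two actions, and the less popular action wins. Each agent owns two strategies, which prescribe an action for each of $P$ public signals, called histories. She follows the strategy that has predicted the winner more often.

Challet and Marsili [2] found that, for random strategies, the outcome becomes predictable when $\alpha=P/N$ exceeds $\alpha_c\approx0.34$. Some agents then freeze on one strategy, which they compared to a spontaneous magnetization. They traced the effect to a quenched bias $\Omega^\mu$, produced by the agents whose two strategies agree on the history $\mu$. Agents with two opposite strategies produce no bias, and a random population of them is reported to be symmetric at every $\alpha$ [3]. In the theory that followed, the phase is read off the ground state of a Hamiltonian [4], an approach that has been extended to nonlinear payoffs [5]. The sign payoff of the original game has also been treated by a statistical model [6].

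The bias $\Omega^\mu$, however, acts as an external field: it breaks the symmetry between the two actions by hand. *Can the symmetry break spontaneously, in a game where it is exact?* For linear payoffs and random histories it cannot, whatever the strategies [7].

This Letter shows that for the sign payoff it can. We first solve an unbiased game in which the market settles on a permanent excess of buyers or of sellers, each with probability $1/2$. We then show that a vanishing fraction of such agents imposes its choice on a large random population, even below $\alpha_c$. The same mechanism yields unbiased games that follow a prescribed vector field. Their time averages need not exist, and their phase is undecidable. All these results use randomly drawn histories and specially chosen strategies. A last, simpler result treats real histories.

Several ingredients have precedents. Confinement of the scores by a complete population of strategies underlies the period-two dynamics of the crowded MG [8]. Sign descent and related methods can fail on convex functions [9]. Undecidability is known for piecewise constant flows [10], for the stability of constrained random walks and of Hawkes processes [11], and for replicator learning in matrix games [12]. We borrow the clocked use of two registers from Branicky [13], and fluid limits from queueing theory [14]. For the MG itself, the closest work we know points the other way: it bounds the complexity of the game when the score differences are bounded [15]. The difficulty particular to the MG is that an agent observes the market and acts on it through the same vector, so that her own action always works against her current choice.

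We use the notation of Ref. [2]. The strategies of agent $i$ are $a^\mu_{\pm,i}=\omega_i^\mu\pm\xi_i^\mu\in\{\pm1\}$, and $\Omega^\mu=\sum_i\omega_i^\mu$. They are *opposite* if $\omega_i=0$, in which case we identify the agent with $\xi_i\in\{\pm1\}^P$. Her spin $s_{i,t}$ is the sign of her score $\Delta_{i,t}$, or a fresh fair coin if the score is zero. The dynamics is
$$A_t^\mu=\Omega^\mu+\sum_i\xi_i^\mu s_{i,t},\qquad \chi_t=-\operatorname{sgn}A_t^{\mu_t},\qquad \Delta_{i,t+1}=\Delta_{i,t}+2\chi_t\xi_i^{\mu_t}.\tag{1}$$
Except in Theorem 5, the histories $\mu_t$ are independent and uniform [16], as in the analysis of Ref. [2]. We set $\operatorname{sgn}0=0$.

Let $x_t^\mu$ be the sum of the outcomes that have followed $\mu$ before time $t$. Then $\Delta_{i,t}=\Delta_{i,0}+2\xi_i\cdot x_t$, and the order parameter of Ref. [2], measured up to time $t$, is
$$\theta_t=\Big(\frac1P\sum_\mu (y_t^\mu)^2\Big)^{1/2},\qquad y_t^\mu=\frac{Px_t^\mu}{t}.\tag{2}$$
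The game is *symmetric* if $\theta_t\to0$. Agent $i$ is *frozen* if $\liminf|\Delta_{i,t}|/t>0$. We call a game *unbiased* if all agents have opposite strategies and the law of the process $(x_t)$ is invariant under $x\to-x$. We write $Df$ for the mean increment of $f$ in one round, given the past.

Here is the basic example. Take $P=8$ and two kinds of agents, all with opposite strategies.

- The 70 *balancers* are the vectors $\xi\in\{\pm1\}^8$ with zero sum. They start from $\Delta=1$. Since scores move in steps of 2, this amounts to starting from zero and resolving ties in favour of the strategy $+$.
- The five *pilots* equal $+1$ on the last three histories. On the first five they are the cyclic shifts of $(-,-,-,+,+)$. They start from $\Delta=0$.

**Theorem 1.** *This game is unbiased. Almost surely there is a sign $\varepsilon$, equal to $\pm1$ with probability $1/2$, such that for every $\mu$*
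$$y_t^\mu\to\varepsilon\theta_*,\qquad \theta_*=\frac{105}{16384}.$$
*The pilots freeze, and the scores of the balancers stay bounded.*

When $\xi\cdot x=0$ the balancers $\xi$ and $-\xi$ cancel. The total bid of the balancers is therefore
$$B^\mu(x)=\sum_\xi \xi^\mu\operatorname{sgn}(\xi\cdot x).$$
It is odd in $x$, so the game is unbiased, and $\sum_\mu B^\mu=0$. Exchanging the entries $\mu$ and $\nu$ of $\xi$ gives
$$B^\mu-B^\nu=2\sum_{\xi^\mu=1,\ \xi^\nu=-1}\big[\operatorname{sgn}(Y_\xi+x^\mu-x^\nu)-\operatorname{sgn}(Y_\xi-x^\mu+x^\nu)\big],\tag{3}$$
where $Y_\xi$ is the contribution of the other histories to $\xi\cdot x$. Thus $x^\mu\ge x^\nu$ implies $B^\mu\ge B^\nu$.

Let $x^\mu$ be a largest entry and $x^\nu$ a smallest, and suppose that the range $\rho=x^\mu-x^\nu$ is positive. Two distinct entries of a uniformly chosen balancer have correlation $-1/7$. Hence
$$7\rho B^\mu\ \ge\ B\cdot x=\sum_\xi|\xi\cdot x|\ \ge\ \sum_\xi\frac{\xi^\mu-\xi^\nu}{2}\,\xi\cdot x=40\rho .$$
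So the integer $B^\mu$ is at least 6, and likewise $B^\nu\le-6$. The five pilots cannot overturn these bids.

At a *corner* $x=(m,\dots,m)$, instead, $B=0$ and each pilot has score $4m$. If $m>0$, the pilots together bid $-1$ on the first five histories and $+5$ on the last three. We obtain two rules for the entry that is drawn.

- (R1) If $x$ is not a corner, a largest entry decreases and a smallest entry increases.
- (R2) At a corner $m\neq0$, the first five entries move away from zero and the last three move towards it.

It follows that $x_t$ never leaves the set $\rho\le1$, which is a chain of cubes $\{m,m+1\}^8$ joined at their corners. Inside a cube it performs a simple random walk.

We describe this walk for cubes of any dimension $k$, since we shall need them later. If $x$ has minimum $m$ and $j$ entries equal to $m+1$, put
$$Z(x)=m+\pi_j,\qquad \pi_j=\frac{\sum_{i<j}\binom{k-1}{i}^{-1}}{\sum_{i<k}\binom{k-1}{i}^{-1}} .\tag{4}$$
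The identity $(k-j)(\pi_{j+1}-\pi_j)=j(\pi_j-\pi_{j-1})$ says that $DZ=0$ away from the corners. A step from a corner changes $Z$ by $\pm\pi_1$, and the walk then crosses the cube it has entered with probability $\pi_1$.

Let $I_t$ indicate that all entries of $x_t$ have the same parity. On the chain this means that $x_t$ is a corner. The parities depend only on the histories drawn, and they form an irreducible Markov chain with uniform stationary law. Solving its Poisson equation gives a bounded function $\psi$ of the parities with
$$D\psi=2^{1-k}-I_t .\tag{5}$$
In particular, corners are occupied a fraction $2^{1-k}$ of the time.

For $k=8$ we have $\pi_1=105/256$. By (R2), the successive distinct corners form a walk on $\mathbb Z$ that steps outwards with probability $5/8$ from every $m\ne0$. It escapes to $\varepsilon\infty$, and $\varepsilon$ is uniform by symmetry. At late times $DZ=\varepsilon\pi_1I_t/4$. The strong law for martingales with bounded increments now gives
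$$Z_t/t\to\varepsilon v_*,\qquad v_*=\pi_1/512=\theta_*/8 .$$
Each pilot has $\Delta_t/t\to4\varepsilon v_*$, while $\xi\cdot x$ is bounded on the chain for each balancer. ∎

The mechanism is simple. The pilots' bids add up to $-5+15>0$, which would be a restoring force under a linear payoff. The sign payoff only counts the bids, and five histories outvote three. The balancers pass this verdict on to all eight histories.

The effect survives the thermodynamic limit, and it does not depend on the initial score 1. Take a *crowd* of $N$ agents, with $N$ even, $P$ a multiple of 8 and $P/N\to\alpha>0$. Their strategies $a_{+,i}$ are independent and uniform. The strategies $a_{-,i}$ are either all opposite to these, or drawn independently as in the standard MG. Split the histories into eight equal classes, and regard each of the 75 agents above as a function of the class. Add $L$ copies of each to the crowd, where $L$ is the least odd integer above $K\sqrt N$. Let **all** scores start from zero.

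**Theorem 2.** *For every $\alpha,\eta>0$ there is $K$ such that the following holds with probability tending to one over the crowd's strategies. Almost surely there is a sign $\varepsilon$ such that, for all large $t$,*
$$\frac1P\sum_\mu(y_t^\mu-\varepsilon\theta_*)^2\le\eta,\qquad \frac{\varepsilon}{N}\sum_{i\in\rm crowd}s_i^*s_{i,t}\ge1-\eta,\tag{6}$$
*where $s_i^*=\operatorname{sgn}\sum_\mu\xi_i^\mu$. Both signs have positive probability. If the crowd has opposite strategies, the game is unbiased and each sign has probability $1/2$.*

In the proof $C$ denotes absolute constants, and $\delta>0$ is small in terms of $\alpha$ and $\eta$. With probability tending to one, the $2N\times P$ matrix of the crowd's strategies has squared operator norm at most $C_\alpha N$ [17]. Whatever the spins, the squares of the crowd's $P$ bids then add up to at most $C_\alpha N^2$. For $K$ large, at most $\delta P$ of these bids reach $L/2$ in modulus.

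The tied balancers add to each bid a sum of at most $70L$ fair coins. By Chebyshev's inequality, for large $N$ this noise reaches $L/2$ on some class with probability at most $\delta$. Call a round *regular* if this does not happen and the crowd's bid on the history drawn is below $L/2$ in modulus. Given the past, a round is irregular with probability at most $2\delta$.

Let $X_t\in\mathbb Z^8$ collect the sums of $x_t$ over the classes. Rules (R1) and (R2) held with a margin of at least 1, which is now multiplied by $L$. So $X_t$ obeys them in every regular round. From now on $\rho$, $Z$ and $\psi$ refer to $X$, and we put $Z=\min X$ off the chain.

We first show that $X$ returns quickly to the chain. Put $\Lambda=0$ if $\rho\le1$. Otherwise put $\Lambda=\rho-1-16^{-j}$, where $j$ is the number of largest entries. Suppose $\rho\ge2$. A regular round that draws a largest entry lowers $\Lambda$ by at least $15\cdot16^{-j}$, and it has probability at least $1/8-2\delta\ge1/10$. Any other regular round raises $\Lambda$ by at most $16^{-j}$. No round changes $\Lambda$ by more than 2, and regular rounds do not leave the chain. Therefore
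$$D\Lambda\le-\tfrac12\,16^{-7}\,\mathbf 1\{\rho\ge2\}+4\delta .\tag{7}$$

Let $W=Z+\pi_1\psi/4$. On the chain, when $Z\ge1$, the two rules and Eq. (5) give $|DW-v_*|\le C\delta$. Off the chain $DW$ is bounded. By Eq. (7) there is an absolute constant $C_1$ such that
$$D(W-C_1\Lambda)\ge v_*-C\delta,\qquad D(W+C_1\Lambda)\le v_*+C\delta\qquad\text{whenever }Z\ge1.\tag{8}$$

Take $C\delta<v_*/2$. Azuma's inequality for $W-C_1\Lambda$ gives an $m_0$ such that, from any corner $m\ge m_0$, all entries of $X$ stay positive forever with probability at least $1/2$. The rules are odd, so the mirror statement holds for $m\le-m_0$. By Eq. (7) the chain is visited infinitely often. From any of its points, a corner with $|m|\ge m_0$ is reached within $8m_0+8$ rounds with probability bounded below. By Lévy's zero-one law, all entries of $X$ eventually keep a common sign $\varepsilon$. Both signs are possible, because in the first round all added agents are tied and may all take either action.

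Say $\varepsilon=1$. Eq. (8) and the strong law give $|Z_t/t-v_*|\le C\delta$ and $\Lambda_t\le C\delta t$ for large $t$. The average of $y_t^\mu$ over a class is $8/t$ times the corresponding entry of $X_t$, so it is within $C\delta$ of $\theta_*$.

To pass from classes to histories, use the strong law again:
$$y_t^\mu=-\frac1t\sum_{t'<t}\operatorname{sgn}A_{t'}^\mu+o(1).$$
By Eq. (7), the rounds with $\rho\ge2$ have upper density at most $C\delta$. So do the rounds with large noise from the ties. In every other late round the rules prescribe $\operatorname{sgn}A^\mu$ as a function of the class, except on at most $\delta P$ histories. Hence $P^{-1}\sum_\mu|y_t^\mu-\theta_*|\le C\delta$ for large $t$. Since $|y_t^\mu|\le1+o(1)$, the mean square is also at most $C\delta$.

Finally, the scores of the crowd are
$$\Delta_{i,t}=\frac{2t}{\sqrt P}\,(\theta_*g_i+e_{i,t}),\qquad g_i=\frac1{\sqrt P}\sum_\mu\xi_i^\mu,$$
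and the norm bound gives $\sum_ie_{i,t}^2\le CC_\alpha N\delta$. The $g_i$ are independent and asymptotically Gaussian. So for some $g_*>0$ depending only on $\eta$, with probability tending to one, all but $\eta N/4$ of them exceed $g_*$ in modulus. For small $\delta$, at most $\eta N/4$ agents have $|e_{i,t}|\ge\theta_*g_*/2$. All the remaining agents have $s_{i,t}=s_i^*$, which proves Eq. (6). ∎

For a crowd with opposite strategies, Eq. (6) is a spontaneous magnetization in the literal sense. For a standard crowd, it shows a limit of the Hamiltonian description. That theory predicts a symmetric phase when
$$H=\frac1P\sum_\mu\Big(\Omega^\mu+\sum_i\xi_i^\mu m_i\Big)^2$$
vanishes for some $m_i\in[-1,1]$, which by the replica calculation happens for $\alpha<\alpha_c$ [4]. Adding agents with opposite strategies cannot raise the minimum of $H$, since their $m_i$ may be set to zero. Yet $O(\sqrt N)$ of them keep $\theta_t$ near a positive constant.

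How much else can an unbiased game do? At large scales its drift must be odd in $x$, and it can depend only on the signs of finitely many linear forms. We now show that every drift of this kind occurs.

By a *cone field* on $\mathbb R^d$ we mean finitely many linear forms $f_j$ with integer coefficients, together with a function $F$ that has a constant value in $\mathbb Z^d$ on each open chamber of the hyperplanes $f_j=0$, and satisfies $F(-z)=-F(z)$. A *solution* is a Lipschitz path $z(\tau)$ with the following property for almost every $\tau$: each $\dot z_b(\tau)$ lies between the least and the greatest value that $F_b$ takes arbitrarily near $z(\tau)$. Inside a chamber this just says $\dot z=F(z)$. We write $|z|=\sum_b|z_b|$.

**Theorem 3.** *From any cone field one can compute an unbiased game with initial scores 0 or 1, and a constant $\gamma>0$, with the following properties. The histories form $d$ blocks of equal size, and there is a vector $Z_t\in\mathbb R^d$ with $|x_t^\mu-Z_{b,t}|\le1$ for all $\mu$ in block $b$. For all $T,\eta>0$ there are $C,c>0$ such that, starting from any reachable state with $|Z|\le R$, the path*
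$$\tau\mapsto Z_{\lfloor R\tau/\gamma\rfloor}/R,\qquad 0\le\tau\le T,\tag{9}$$
*stays within $\eta$ of a solution with probability at least $1-Ce^{-cR^{1/3}}$.*

Enlarge the list of forms to $f_1,\dots,f_n$, with $n$ odd, so that it contains three designated copies of each coordinate $z_b$. This does not change the solutions. There will be one pilot for each form. Call a spin configuration $s\in\{\pm1\}^n$ *exceptional* if none of the $d$ designated triples is unanimous. The exceptional configurations span $\mathbb R^n$, because they form a product of symmetric sets, each spanning its own coordinates.

For every $s$, choose a chamber $\mathcal C(s)$ whose closure contains the cone $\{z:s_jf_j(z)\ge0\text{ for all }j\}$. Any chamber adjacent to a relative interior point of this cone will do. We may arrange that $\mathcal C(-s)=-\mathcal C(s)$.

The pilots' strategies on a history form a column $\zeta\in\{\pm1\}^n$. We seek an integer $\lambda>0$, and multiplicities $m_b(\zeta)\ge1$ of the columns in block $b$, such that
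$$\sum_\zeta m_b(\zeta)\,\zeta_j=\lambda f_j(e_b)\quad\text{for all }j,\tag{10}$$
$$-\sum_\zeta m_b(\zeta)\operatorname{sgn}(\zeta\cdot s)=\lambda F_b(\mathcal C(s))\quad\text{for all non-exceptional }s.\tag{11}$$
Here $e_b$ is the $b$-th basis vector. The first equation fixes what the pilots observe, and the second what they do.

Consider the operator $(\mathcal Mg)(s)=\sum_\zeta g(\zeta)\operatorname{sgn}(\zeta\cdot s)$. It multiplies each monomial of odd degree $l$ by
$$\kappa_l=2(-1)^{(l-1)/2}\binom{n-1}{(n-1)/2}\binom{(n-1)/2}{(l-1)/2}\Big/\binom{n-1}{l-1},$$
which is $2^n$ times the corresponding Fourier coefficient of the majority function [18]. No $\kappa_l$ vanishes, so $\mathcal M$ is invertible on odd functions with rational values. Moreover
$$\sum_s(\mathcal Mg)(s)\,s_j=\kappa_1\sum_\zeta g(\zeta)\,\zeta_j .$$

Put $G_b(s)=-F_b(\mathcal C(s))$ for non-exceptional $s$. Since the exceptional configurations span $\mathbb R^n$, we can extend $G_b$ to an odd function with rational values such that $\sum_sG_b(s)s_j=\kappa_1f_j(e_b)$ for all $j$. Now set
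$$m_b=\lambda\,\mathcal M^{-1}G_b+\bar m,$$
where $\lambda$ clears all denominators and the integer $\bar m$ makes every value positive. The constant $\bar m$ contributes nothing to Eqs. (10) and (11), so both hold. Every block has the same even size $k=2^n\bar m$, and $P=dk$.

The pilots start from $\Delta=0$. As balancers take $n+1$ copies of every $\xi\in\{\pm1\}^P$ that has zero sum on each block, starting from $\Delta=1$. The number of agents is odd. The balancers bid $(n+1)B^\mu(x)$, with $B$ defined as before, so the game is unbiased. The sum of $B^\mu$ over each block is zero, and Eq. (3) holds for $\mu,\nu$ in the same block.

Suppose that $x$ has range at most 1 on every block. On a block where $x$ is constant, $B$ vanishes and the pilots decide the outcome. On any other block take $\mu,\nu$ with $x^\mu=x^\nu+1$. Pair off the remaining histories within each block, and give $\xi$ opposite signs in each pair. Each pair contributes either 0 to $Y_\xi$, or $\pm1$ with the sign at our disposal. So some term of Eq. (3) has $|Y_\xi|\le1$, and $B^\mu>B^\nu$. Thus $B$ takes one positive integer value on the upper entries of the block, and one negative integer value on the lower entries. The $n$ pilots are outvoted.

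By induction, each block stays on its own chain of cubes. Define $Z_b$ by Eq. (4), and let $I_{b,t}$ indicate that block $b$ is at a corner. By Eq. (10), pilot $j$ has score $2\lambda f_j(Z_t)+O(P)$. Include the pilots' current spins $s_t$ in the past. If $s_t$ is not exceptional, Eq. (11) gives the exact drift
$$DZ_b=\frac{\lambda\pi_1}{P}\,I_{b,t}\,F_b(\mathcal C(s_t)).\tag{12}$$
Accordingly we put $\gamma=2^{1-k}\lambda\pi_1/P$.

Call a stretch of $\lceil RT/\gamma\rceil$ rounds *good* if, for each $b$, the martingale part of $Z_b$ and the partial sums of $I_{b,t}-2^{1-k}$ stay below $R^{2/3}$ in modulus. Eq. (5) holds for each block, with its own $\psi$. So by Azuma's inequality a stretch is good with probability at least $1-Ce^{-cR^{1/3}}$. The theorem therefore follows from this claim:

($*$) *Any sequence of good stretches, with $R\to\infty$ and $|Z|\le R$ at the start, has a subsequence along which the paths (9) converge uniformly to a solution.*

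The increments are bounded, so a subsequence converges to a Lipschitz path $z$. Let $z(\tau)\ne0$. At rescaled times near $\tau$, and for large $R$, pilot $j$ has spin $\operatorname{sgn}f_j(z(\tau))$ whenever this is nonzero. Some designated triple is then unanimous, so $s_t$ is not exceptional. Also $z(\tau)$ lies in the closure of $\mathcal C(s_t)$. Summing Eq. (12) shows that the difference quotients of $z_b$ near $\tau$ lie in the required interval. At almost every time with $z(\tau)=0$ we have $\dot z=0$, which is allowed because $F$ is odd. ∎

To draw conclusions about infinite times we need an escape criterion.

*Let $U$ be a nonempty open cone, and let $\Phi$ be continuous and positively homogeneous of degree one. Suppose that, for some $T$, every solution with $z(0)\in\overline U$ and $|z(0)|=1$ keeps $\Phi>0$ on $[0,T]$ and visits $U\cap\{|z|>2\}$ in that time. Then $\liminf\Phi(Z_t)/t>0$ with positive probability. If $U=\mathbb R^d\setminus\{0\}$, the probability is one.*

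Indeed, there are $R_0,c_0>0$ such that every good stretch starting in $U$ with $|Z|=R\ge R_0$ keeps $\Phi\ge c_0R$ and visits $U\cap\{|Z|>2R\}$. Otherwise ($*$) would produce a solution violating the hypothesis. Start a new stretch at the first such visit, and continue in this way. The scales at least double, so for large $R_0$ all the stretches are good with probability at least $1/2$. The time elapsed by the end of a stretch of scale $R$ is then $O(R)$, which gives linear growth of $\Phi$.

It remains to reach a starting point. Every column occurs in every block, so a block at a corner can move either way whatever the spins. Hence every point of $\mathbb Z^d$ is reached with positive probability. If $U=\mathbb R^d\setminus\{0\}$, the probability of reaching $|Z|\ge R_0$ is bounded below uniformly in the current state, and Lévy's zero-one law completes the argument.

**Theorem 4.** *(a) There is an unbiased game, with initial scores 0 or 1, in which almost surely $\theta_t$ has no limit and some agent has $\liminf\Delta_{i,t}/t<0<\limsup\Delta_{i,t}/t$.*

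*(b) From any two-counter machine one can compute an unbiased game, with initial scores 0 or 1, that behaves as follows. If the machine never halts from empty counters, then $\theta_t\to0$ almost surely. If it halts, then with positive probability $\liminf\theta_t>0$ and some agents freeze. Hence no algorithm decides whether a given unbiased game is almost surely symmetric* [19].

For (a), take the cone field
$$F(u,v)=(\operatorname{sgn}u-2\operatorname{sgn}v,\ 2\operatorname{sgn}u+\operatorname{sgn}v).$$
Away from the origin its solutions cross the axes transversally. The norm $|z|$ grows at rate 2 and triples in each quadrant. The escape criterion, with $\Phi=|z|$ and $T=1$, gives $\liminf|Z_t|/t>0$ almost surely.

By the Borel–Cantelli lemma, the stretch starting at time 0 is good for all large integers $R$. A limit given by ($*$) is nonzero for $\tau>0$, so it is a spiral with $|z(\tau)|=2\tau$ and infinitely many turns. Thus every point of the square $|u|+|v|=2\gamma$ is a limit point of $Z_t/t$. Up to $o(1)$, $\theta_t$ is a fixed multiple of the Euclidean norm of $Z_t/t$, so it does not converge. A pilot attached to the form $u$ has the stated oscillations.

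For (b) we design a flow that can expand only by restarting the machine. Number the non-halting states $1,\dots,Q$, and assume that the initial state is among them. Encode state $l$ with counters $c_1,c_2$ by the point $(l/Q,2^{-c_1},2^{-c_2})$. Encode halting by $(-1,0,0)$, and let $p_*$ be the initial code.

There is a piecewise affine map $\Psi:\mathbb R^3\to[-1,1]^3$, with finitely many rational pieces, that is continuous near each non-halting code and sends it to the code of its successor. It reads the state with the thresholds $(l\pm\frac12)/Q$ and tests a counter with the threshold $3/4$. It then writes the new state, halves or doubles a coordinate as required, and clips the result to $[-1,1]^3$.

Take coordinates $z=(u,v,w,p,q)\in\mathbb R^9$, where $p,q\in\mathbb R^3$, and put $r=|u|+|v|$. A coordinate *tracks* a target if its velocity is 9 times the sign of the target minus the coordinate. For $w>0$, define $F$ as follows.

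- The pair $(u,v)$ is a clock, with velocity $(-\operatorname{sgn}v,\operatorname{sgn}u)$. The only exception is the *gate* $\Gamma=\{u<0<v,\ w>r/2,\ q_1<-r/4\}$, where its velocity is $(-2,-1)$.
- The coordinate $w$ tracks $r$.
- In the first quadrant, $u,v>0$, the vector $q$ tracks $r\Psi(p/r)$. Elsewhere it is at rest.
- In the third quadrant, $u,v<0$, the vector $p$ tracks $q$ if $q_1>0$, and $rp_*$ if $q_1<0$. Elsewhere it is at rest.

For $w<0$ put $F(z)=-F(-z)$. This is a cone field.

Along any solution with $r>0$, the clock turns counterclockwise and crosses the axes transversally. The time it spends in a quadrant equals the value of $r$ on entry. The radius $r$ never decreases, it at most doubles in a quadrant, and it is constant outside $\pm\overline\Gamma$. The cone
$$\mathcal K=\{|w|,|p_i|,|q_i|\le2r\}$$
is invariant, since a coordinate exceeding $2r$ in modulus cannot move outwards. (Apply this to $w$ and $q$ first, and then to $p$.)

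Suppose that a solution touches $\overline\Gamma\cap\mathcal K$ with $r>0$. Then $w$ stays positive, reaches $r$ within a time $r/8$, and equals $r$ from then on. The coordinate $q_1$ stays negative through the next third quadrant, where $p$ is therefore set exactly to $rp_*$. There is enough time, because the distances are at most $4r$, the speed is 9 and the quadrant lasts $r$.

From here the solution simulates the machine without error. In each first quadrant $q/r$ becomes the next code. If this is not the halting code, then $q_1>0$, the gate is missed, and the third quadrant copies $q$ into $p$. If it is the halting code, then $q_1\le-r/2$ throughout the next second quadrant. The solution spends that whole quadrant in $\Gamma$, the radius doubles, and the computation starts again.

Suppose that the machine never halts, and consider a solution starting from 0. It lies in $\mathcal K$. If $r$ ever became positive, it would have grown during infinitely many passages through quadrants, since it at most doubles in each. Take two of them. By symmetry we may assume that the earlier one touches $\overline\Gamma$. After that passage the simulation runs forever at constant $r$, a contradiction. So the only solution from 0 is $z\equiv0$. The Borel–Cantelli lemma and ($*$) give $Z_t/t\to0$ almost surely.

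Suppose instead that the machine halts. Let $U$ be the intersection of $\Gamma$ with the interior of $\mathcal K$. A solution starting in $\overline U$ with $|z|=1$ has $1/15\le r\le1$ at that time, and it keeps $w>0$. It returns to $U$, and doubles $r$, once in every fixed number of turns. The escape criterion therefore applies with $\Phi=w$. With positive probability the coordinate $w$ of $Z_t$ grows linearly, so that $\liminf\theta_t>0$ and the pilots attached to $w$ freeze. The mirror event has the same probability. ∎

All the games of Theorem 4 have $\Omega=0$ and $\min H=0$. No other computable functional of the strategies and initial scores can do better than $H$ and predict the phase of every such game.

We turn finally to real histories, where $\mu_t$ is the string of the last $M$ outcomes and $P=2^M$. Here the history can carry the state of a machine. If strategies need not be opposite, very few agents suffice.

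**Theorem 5.** *From any two-counter machine one can compute a game with real histories, $N=3$, zero initial scores and initial history $(-,\dots,-)$, such that all scores stay bounded if the machine halts from empty counters, and agent 3 freezes if it does not.*

We use two kinds of histories. On a *writing* history for agent $i$, both strategies of the other two agents play $-\chi$, which forces a chosen outcome $\chi$. By the choice of $\xi_i^\mu$ we add $0$ or $\pm2$ to $\Delta_i$. On a *reading* history for agent $i$, the other two agents take fixed opposite actions and $\xi_i^\mu=1$. If $\Delta_i\neq0$, the outcome is $\chi=-\operatorname{sgn}\Delta_i$, and $\Delta_i$ changes by $2\chi$. In both cases the other two scores are unchanged.

Store the counters as $\Delta_i=4c_i-2$ for $i=1,2$, so that a reading tests whether $c_i=0$. One step of the machine produces the word of outcomes
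$$+\,+\,-\ \ b_1\,-\ \cdots\ b_m\,-\ \ \chi\ \ -\,-\,-\,-,$$
where $b_1\dots b_m$ is a binary label of the state and $\chi$ is a reading of the counter concerned. All other rounds are writings. Of the last four, one undoes the effect of the reading, two update the counter, and one adds 2 to $\Delta_3$. The word of the halting state repeats forever, and it only reads a counter and undoes the reading. An initial word, with its own label and with $\chi$ forced, sets $\Delta_1=\Delta_2=-2$.

Let $M$ be twice the length of a word. The pattern $++$ occurs only at the start of a word. The history therefore determines the position in the current word, and it contains the last complete word if there is one. So it determines what must be done in the current round, and the prescriptions above define consistent strategies. On histories that never occur, the strategies are arbitrary. ∎

To conclude, a quenched bias is not needed for symmetry breaking in the Minority Game with sign payoffs. With random histories, suitably chosen agents with opposite strategies break the symmetry spontaneously, and $O(\sqrt N)$ of them magnetize a random crowd at any $\alpha$. Other choices leave the game without time averages, or tie its phase to the halting of a machine. None of this contradicts the accepted phase diagram for purely random strategies. It does show that any proof of that diagram for the sign payoff must use more about the strategies than the ground state of $H$. We do not know whether $o(\sqrt N)$ added agents can change the phase, or whether Theorems 2 and 3 have analogues for real histories.

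---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] D. Challet and M. Marsili, Phys. Rev. E **60**, R6271 (1999), cond-mat/9904071.

[3] D. Challet, M. Marsili and Y.-C. Zhang, Physica A **276**, 284 (2000), cond-mat/9909265, Sec. IV.

[4] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000).

[5] M. Marsili and D. Challet, Phys. Rev. E **64**, 056138 (2001), cond-mat/0102257.

[6] M. Granath and A. Perez-Diaz, arXiv:1509.08236.

[7] This is what Refs. [3,4] predict, and it is easy to check. Let $\Omega=0$, and replace $\chi_t$ by $-A_t^{\mu_t}$ in the updates of $\Delta$ and $x$. The mean increment of $\sum_\mu(x^\mu)^2$ is at most $N^2-P^{-1}\sum_i(|\Delta_{i,t}|-|\Delta_{i,0}|)$, so its expectation is $O(t)$. The Borel–Cantelli lemma along square times, together with the bound on the increments, gives $x_t/t\to0$ almost surely.

[8] P. Jefferies, M. L. Hart and N. F. Johnson, Phys. Rev. E **65**, 016105 (2002); G. Acosta, I. Caridi, S. Guala and J. Marenco, arXiv:1101.5828.

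[9] S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi, *Error feedback fixes SignSGD and other gradient compression schemes*, ICML (2019); T. Parshakova *et al.*, arXiv:2605.08980; M. Smirnova and A. Kravatskiy, arXiv:2607.29674. For $\Omega=0$, Eq. (1) is sign descent in a random coordinate of $x$ for the convex function $\sum_i|\Delta_i|$.

[10] E. Asarin, O. Maler and A. Pnueli, Theor. Comput. Sci. **138**, 35 (1995).

[11] D. Gamarnik, Math. Oper. Res. **27**, 272 (2002); B. Baeumer and C. Kresin, arXiv:2612.04766.

[12] G. P. Andrade, R. Frongillo and G. Piliouras, arXiv:2202.11871.

[13] M. S. Branicky, Theor. Comput. Sci. **138**, 67 (1995).

[14] J. G. Dai, Ann. Appl. Probab. **5**, 49 (1995); H. Chen, *ibid.* **5**, 637 (1995). Deducing sublinear growth from the vanishing of all fluid paths that start at zero is Chen's weak stability argument.

[15] C. R. Shalizi and D. J. Albers, cond-mat/0207407.

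[16] A. Cavagna, Phys. Rev. E **59**, R3783 (1999).

[17] An $n\times P$ matrix of independent fair signs has operator norm at most $C(\sqrt n+\sqrt P)$ with probability at least $1-2e^{-n}$. See R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Theorem 4.4.5.

[18] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Theorem 5.19.

[19] A two-counter machine has finitely many states. In each non-halting state it either increments a counter, or tests a counter for zero, decrements it if it is positive, and branches on the result. Whether it halts from empty counters is undecidable. See M. Minsky, *Computation: Finite and Infinite Machines* (Prentice-Hall, 1967), Ch. 14.
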